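# Delays in place of a substitution procedure: almost sure convergence and iteration complexity of the multi-block ADMM for separable convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct extension of the alternating direction method of multipliers (ADMM) to $m\ge3$ blocks may diverge. He, Tao and Yuan restored convergence by correcting its output with a substitution procedure. We show that delays can replace the correction. The cyclic order, the form of the subproblems and the full multiplier step are kept. Each block reads a past iterate of the next block, of random age one or two, together with the data from which that iterate was computed. For any penalty parameter, and any separable convex program with a saddle point and coefficient matrices of full column rank, the iterates converge almost surely to a saddle point. The averaged iterate has expected error $O(1/t)$, the expected squared KKT residuals are summable, and the convergence is linear under an error bound. Conversely, within a class of stationary delay rules that contains ours, the expected iterates are bounded on all problems only if the mean delays are additive along the block order. The first block must then see the last one at least $m-1$ iterations late on average. For $m\ge3$, no constant delays give convergence on all problems.

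**Keywords.** Convex programming, Alternating direction method of multipliers, Delayed iterates, Iteration complexity, Martingales

## 1 Introduction

This paper concerns the linearly constrained convex program

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1.1}$$

Here the $\theta_i$ are closed proper convex functions, the $\mathcal X_i\subseteq\Re^{n_i}$ are closed convex sets, the $A_i\in\Re^{l\times n_i}$ have full column rank, and $m\ge2$. We assume throughout that the Lagrange function of (1.1) has a saddle point.

For a penalty parameter $\beta>0$, the direct extension of ADMM computes, for $i=1,\dots,m$ in turn,

$$\begin{aligned}x_i^k&=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-x_i^TA_i^T\lambda^{k-1}+\frac\beta2\Big\|\sum_{j<i}A_jx_j^k+A_ix_i+\sum_{j>i}A_jx_j^{k-1}-b\Big\|^2\Big\},\\ \lambda^k&=\lambda^{k-1}-\beta\Big(\sum_{j=1}^mA_jx_j^k-b\Big).\end{aligned}\tag{1.2}$$

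For $m=2$ this is the classical method of [8, 9]. For $m\ge3$, Chen, He, Ye and Yuan [4] showed that it can diverge.

Several remedies are known. One can assume strong convexity and restrict $\beta$ [10]. One can shorten the multiplier step under an error bound [13], although the admissible length depends on the problem; see also [19]. One can add proximal terms [7], or work with weighted combinations of auxiliary multipliers [2, 3, 14]. One can also permute the blocks at random, in which case the expected iterates converge for linear systems [17].

He, Tao and Yuan [11, 12] wanted to keep the subproblems and the multiplier step of (1.2) without further assumptions on the $\theta_i$. They treated the sweep as a predictor and corrected it by a forward or backward substitution. In [12] they proved global convergence, linear convergence under an error bound, and $O(1/t)$ ergodic and nonergodic estimates for the corrected methods.

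We show that guarantees of these four kinds can be obtained with no correction. The only change to (1.2) is in which past iterates are read:

$$\sum_{j>i}A_jx_j^{k-1}\quad\text{is replaced by}\quad\sum_{j>i}A_jx_j^{k-d_{ij}^k},\qquad d_{ij}^k\ge1,\tag{1.3}$$

where $x^k=x^0$ for $k\le0$. The delays follow a *relay rule*. At iteration $k$, block $i$ draws a lag $\xi_{i+1}^k$, for instance 1 or 2 by tossing a coin. It reads the iterate of block $i+1$ that has this age, and it reads blocks $i+2,\dots,m$ exactly as block $i+1$ read them at that time. In formulas,

$$d_{ij}^k=\xi_{i+1}^k+d_{i+1,j}^{\,k-\xi_{i+1}^k}\qquad(i<j,\ k\ge1),\tag{1.4}$$

with $d_{ij}^k=0$ if $i=j$ or $k\le0$. For lags in $\{1,2\}$, no delay exceeds $2(m-1)$.

For independent bounded lags that take both values 1 and 2 with positive probability, we prove the following for every $m$ and every $\beta$.

- The iterates converge almost surely to a saddle point (Theorem 5.2).
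- The averaged iterate has expected objective error and infeasibility $O(1/t)$ (Theorem 6.1).
- The expected squared KKT residuals are summable, with a bound independent of the dimensions (Theorem 7.3).
- Under an error bound, the convergence is almost surely R-linear (Theorem 7.5).

We know of no earlier version of (1.2) that is shown to converge on all these problems while keeping its order, subproblems and multiplier step and forming no weighted combination of iterates. We do not claim better rates than those of corrected or accelerated methods.

We also prove a converse. For stationary delay rules (Definition 8.1), bounded expected iterates on all problems require the mean delays to satisfy $\bar d_{ir}=\bar d_{ij}+\bar d_{jr}$ for $i<j<r$. In (1.2) all delays equal one, so this condition is empty for two blocks and fails for three.

Several ideas come from elsewhere. The relay rule with all lags equal to one is a reformulation of the backward substitution of [12] with unit step, and our basic identity is a form of the contraction inequality there. Storing energy in a delay line is a standard device in control [1]. The passage from a supermartingale inequality to almost sure convergence follows [6]. Comparing subgradients and iterates from different times is in the spirit of Zames–Falb multipliers [20]. Asynchronous splitting methods such as [15] show that a convergent iteration tolerates delays, whereas here the delays are what produces convergence. For linear iterations, it is known that random asynchrony can have a stabilizing effect [18].

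Section 2 collects preliminaries. Section 3 states the algorithm and an identity for one sweep. Section 4 explains why the lags are chosen at random, and Section 5 proves convergence. Sections 6 and 7 contain the ergodic and nonergodic estimates. Section 8 gives the necessary conditions on the delays, and Section 9 concludes.

## 2 Preliminaries

### 2.1 A characterization of the saddle points

Let $f_i$ be the sum of $\theta_i$ and the indicator function of $\mathcal X_i$. Write $\theta(x)=\sum_i\theta_i(x_i)$, $Ax=\sum_iA_ix_i$ and $w=(x,\lambda)$. The set of saddle points is $\mathcal W^*=\{w\mid0\in\mathcal K(w)\}$, where

$$\mathcal K(w)=\big(\partial f_1(x_1)-A_1^T\lambda,\ \dots,\ \partial f_m(x_m)-A_m^T\lambda,\ Ax-b\big).\tag{2.1}$$

### 2.2 A normalization

Fix $w^*\in\mathcal W^*$. Replace $x$ by $x-x^*$, $\lambda$ by $(\lambda-\lambda^*)/\beta$, and $f_i$ by the function

$$x_i\mapsto\beta^{-1}\big(f_i(x_i^*+x_i)-f_i(x_i^*)-x_i^TA_i^T\lambda^*\big).$$

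This turns (1.2)–(1.3) into the same scheme for a problem with

$$\beta=1,\qquad b=0,\qquad w^*=0,\qquad f_i\ge f_i(0)=0.\tag{2.2}$$

We call these the *normalized variables* and use them in most proofs.

### 2.3 Some notations

The lags satisfy the first of the following assumptions throughout Sections 3–7. The second is stated where it is needed.

**Assumption A.** The lags $\xi_i^k$ ($2\le i\le m$, $k\ge1$) are independent and take values in $\{1,\dots,\kappa\}$. For each $i$, they have the law of a fixed random variable $\xi_i$.

**Assumption B.** $\nu:=\min_i\mathbb P(\xi_i=1)\,\mathbb P(\xi_i=2)>0$.

We put $c_i=\mathbb E\xi_i$. The finite $\sigma$-field generated by the lags of iterations $1,\dots,k$ is $\mathcal F_k$. The letter $C$ denotes constants that depend only on $m$ and the laws of the lags, and $O(\omega)$ denotes a vector of norm at most $C\omega$.

For a bounded random variable $\xi$ with nonnegative integer values and a sequence $(v^k)$, define

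$$T_\xi v^k=\sum_{a\ge0}\mathbb P(\xi>a)\,v^{k-a}.$$

The weights sum to $\mathbb E\xi$, and

$$T_\xi v^k-T_\xi v^{k-1}=v^k-\sum_{a\ge0}\mathbb P(\xi=a)\,v^{k-a}.\tag{2.3}$$

## 3 An ADMM procedure with relayed delays

### 3.1 The procedure

Put $s_i^k=\sum_{j\ge i}A_jx_j^{k-d_{ij}^k}$. By (1.4), the sum that block $i$ reads in (1.3) is $s_{i+1}^{k-\xi_{i+1}^k}$. The scheme (1.2)–(1.4) can therefore be written as follows.

**Algorithm 1: ADMM with relayed delays.** Choose $\beta>0$, $\lambda^0$ and $x^0$, where $x_i^0$ need not lie in $\mathcal X_i$. Set $s_i^k=\sum_{j\ge i}A_jx_j^0$ for $k\le0$. For $k=1,2,\dots$:

**Step 1.** Draw the lags. Set $\hat s_i^k=s_i^{k-\xi_i^k}$ for $2\le i\le m$, and $\hat s_{m+1}^k=0$.

**Step 2.** For $i=1,\dots,m$, compute

$$x_i^k=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-x_i^TA_i^T\lambda^{k-1}+\frac\beta2\Big\|\sum_{j<i}A_jx_j^k+A_ix_i+\hat s_{i+1}^k-b\Big\|^2\Big\},\tag{3.1a}$$

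$$s_i^k=A_ix_i^k+\hat s_{i+1}^k.\tag{3.1b}$$

**Step 3.** Set $\lambda^k=\lambda^{k-1}-\beta(Ax^k-b)$.

**Remark 3.1.** An iteration solves each subproblem once, and $\kappa$ past vectors of $\Re^l$ are stored per block. If all lags equal one, (3.1b) reads $s_i^k=A_ix_i^k+s_{i+1}^{k-1}$. This is the backward substitution [12, (5.15a)] with step size one, written in terms of tail sums. The predictors of [12] are then our $x^k$.

To measure optimality, define

$$g_i^k=\lambda^{k-1}-\beta\Big(\sum_{j\le i}A_jx_j^k+\hat s_{i+1}^k-b\Big),\qquad i=1,\dots,m.$$

The optimality condition of (3.1a) is $A_i^Tg_i^k\in\partial f_i(x_i^k)$. Hence the computable quantity $R_k\ge0$ given by

$$R_k^2=\|Ax^k-b\|^2+\beta^{-2}\sum_{i=1}^m\|g_i^k-\lambda^k\|^2$$

is a KKT residual, and

$$\operatorname{dist}\big(0,\mathcal K(w^k)\big)\le\max\{1,\beta\|A_1\|,\dots,\beta\|A_m\|\}\,R_k.\tag{3.2}$$

### 3.2 An important identity

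In the normalized variables, put

$$y_i^k=A_ix_i^k,\qquad\gamma_i^k=\langle g_i^k,y_i^k\rangle,\qquad\gamma^k=\sum_{i=1}^m\gamma_i^k.$$

We use the conventions $g_0^k=\lambda^{k-1}$, $\hat s_1^k=0$ and $s_{m+1}^k=0$. Then

$$g_m^k=\lambda^k,\qquad g_{i-1}^k-g_i^k=s_i^k-\hat s_i^k\quad(1\le i\le m).\tag{3.3}$$

**Theorem 3.2.** *In the normalized variables, for all $k,n\ge1$ and all $i$,*

$$\|\lambda^k\|^2+\sum_{i=1}^m\|s_i^k\|^2+2\gamma^k=\|\lambda^{k-1}\|^2+\sum_{i=2}^m\|\hat s_i^k\|^2,\tag{3.4}$$

$$0\le f_i(x_i^k)\le\gamma_i^k,\qquad\langle g_i^k,y_i^n\rangle\le\gamma_i^k+\gamma_i^n,\qquad\langle g_i^k-g_i^n,\,y_i^k-y_i^n\rangle\ge0.\tag{3.5}$$

*Proof.* Let $a_i=\lambda^{k-1}-\sum_{j\le i}y_j^k$. Then $g_i^k=a_i-\hat s_{i+1}^k$, $a_{i-1}=a_i+y_i^k$ and $s_i^k=\hat s_{i+1}^k+y_i^k$. Expanding the squares gives

$$\big(\|a_{i-1}\|^2-\|a_i\|^2\big)-\big(\|s_i^k\|^2-\|\hat s_{i+1}^k\|^2\big)=2\langle g_i^k,y_i^k\rangle.$$

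Summing over $i$ proves (3.4).

For (3.5), use the subgradient inequality $f_i(x_i)\ge f_i(x_i^k)+\langle g_i^k,A_ix_i-y_i^k\rangle$. The choice $x_i=0$ and (2.2) give the first assertion. The choice $x_i=x_i^n$ gives $\langle g_i^k,y_i^n\rangle\le\gamma_i^k+f_i(x_i^n)\le\gamma_i^k+\gamma_i^n$. The third assertion is the monotonicity of $\partial f_i$. □

## 4 The motivation for random lags: from the contraction perspective

Identity (3.4) compares the sums that a sweep writes with the sums that it reads. Each sum written is later read once on average. This suggests weighting each stored sum by the expected number of reads still to come. For $w=(x,\lambda)$, define

$$V^k(w)=\beta^{-2}\|\lambda^k-\lambda\|^2+\sum_{i=2}^m\sum_{a\ge0}\mathbb P(\xi_i>a)\Big\|s_i^{k-a}-\sum_{j\ge i}A_jx_j\Big\|^2.$$

We write $V^k=V^k(w^*)$ for the fixed saddle point. In particular,

$$V^0=\beta^{-2}\|\lambda^0-\lambda^*\|^2+\sum_{i=2}^mc_i\Big\|\sum_{j\ge i}A_j(x_j^0-x_j^*)\Big\|^2.\tag{4.1}$$

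**Proposition 4.1.** *In the normalized variables,*

$$\mathbb E\big[V^k+\|s_1^k\|^2+2\gamma^k\mid\mathcal F_{k-1}\big]=V^{k-1}.\tag{4.2}$$

*Hence $V^k$ is a nonnegative supermartingale, and*

$$\sum_{k\ge1}\mathbb E\big(\|s_1^k\|^2+2\gamma^k\big)\le V^0.\tag{4.3}$$

*Moreover, almost surely,*

$$V^k+R_k^2+\sum_{i=1}^m\big(\|s_i^k\|^2+\|y_i^k\|^2+\|g_i^k\|^2\big)\le CV^{k-1}.\tag{4.4}$$

*Proof.* Applying (2.3) to the sequences $\|s_i^k\|^2$ gives

$$V^k-V^{k-1}=\|\lambda^k\|^2-\|\lambda^{k-1}\|^2+\sum_{i=2}^m\Big(\|s_i^k\|^2-\mathbb E\big[\|\hat s_i^k\|^2\mid\mathcal F_{k-1}\big]\Big).$$

Taking conditional expectations and using (3.4) yields (4.2), and (4.3) follows.

Every sum that can be read at iteration $k$ has positive weight in $V^{k-1}$. So the right-hand side of (3.4) is at most $CV^{k-1}$. This bounds $\lambda^k$ and all the $s_i^k$, and hence $V^k$. The other terms in (4.4) are bounded by (3.1b) and (3.3). □

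The decrease in (4.2) controls only one residual, namely $s_1^k$. With constant lags this is not enough.

**Example 4.2.** Let $m=4$, $A_i=I_2$, $\theta_i=0$, $b=0$ and $\beta=1$, and let all lags equal one. Let $\mathcal X_1,\dots,\mathcal X_4$ be the lines spanned by $(0,1)$, $(1,-1)$, $(2,1)$ and $(0,1)$. Start from

$$\lambda^0=(2,0),\quad x_2^0=(2,0),\quad x_3^0=(-2,3),\quad x_4^0=(0,-2).$$

One sweep gives

$$x_1^1=(0,-1),\quad x_2^1=(2,-2),\quad x_3^1=(2,1),\quad x_4^1=(0,2).$$

Thus $\lambda^1=-\lambda^0$ and $s_i^1=-s_i^0$ for $i=2,3,4$. By linearity, $\|Ax^k-b\|=4$ for all $k\ge1$.

In [12], a substitution step smaller than one supplies an additional decrease. Random lags do not, because (4.2) is an equality. They act through a second, linear, conservation law. In the normalized variables, put

$$u_i^k=T_{\xi_i}s_i^k,\qquad U^k=\sum_{i=2}^mu_i^k,\qquad M^k=\lambda^k+U^k+\sum_{n=1}^ks_1^n,\qquad\Delta_k^2=\sum_{i=2}^m\|s_i^k-s_i^{k-1}\|^2.$$

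**Proposition 4.3.** *The sequence $M^k$ is a martingale. For all $n,N\ge1$,*

$$\mathbb E\|M^{n+N}-M^n\|^2\ge\nu\sum_{k=n}^{n+N-1}\mathbb E\Delta_k^2.\tag{4.5}$$

*Proof.* Summing (3.3) over $i$ gives

$$\lambda^{k-1}-\lambda^k=s_1^k+\sum_{i\ge2}(s_i^k-\hat s_i^k).$$

By (2.3),

$$u_i^k-u_i^{k-1}=s_i^k-\hat s_i^k+\eta_i^k,\qquad\text{where }\ \eta_i^k=\hat s_i^k-\mathbb E[\hat s_i^k\mid\mathcal F_{k-1}].\tag{4.6}$$

Therefore $M^k-M^{k-1}=\sum_{i\ge2}\eta_i^k$. Given $\mathcal F_{k-1}$, the vectors $\eta_i^k$ are independent and have mean zero. Their conditional variances are

$$\sum_{a<a'}\mathbb P(\xi_i=a)\,\mathbb P(\xi_i=a')\,\|s_i^{k-a}-s_i^{k-a'}\|^2\ge\nu\|s_i^{k-1}-s_i^{k-2}\|^2.$$

Now (4.5) follows from the orthogonality of martingale increments. □

A lasting oscillation of the sums $s_i^k$ would thus make $M^k$ spread like a random walk. Proposition 4.1 does not allow this, as we show next.

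## 5 Convergence analysis

Put $L=3m\kappa$ and

$$\varepsilon_k^2=\|s_1^k-b\|^2+\Delta_k^2\quad(k\ge1),\qquad\omega_k^2=\sum_{n=k-L}^k\varepsilon_n^2\quad(k>L).$$

These quantities are unchanged by the normalization.

**Lemma 5.1.** *Let $k>L$ and $k-2m\kappa\le n\le k$. In the normalized variables,*

$$s_1^k=O(\omega_k),\qquad s_i^n=s_i^k+O(\omega_k),\qquad y_i^n=s_i^k-s_{i+1}^k+O(\omega_k)\qquad(1\le i\le m),\tag{5.1}$$

$$u_i^k=c_is_i^k+O(\omega_k)\quad(2\le i\le m),\qquad R_k\le C\omega_k.\tag{5.2}$$

*Proof.* For times in $[k-L,k]$, the vectors $s_1$ have norm at most $\omega_k$. For $i\ge2$, any two values of $s_i$ at such times differ by a sum of at most $L$ increments, each of norm at most $\omega_k$. Since $y_i^n=s_i^n-\hat s_{i+1}^n$ and $n-\kappa\ge k-L$, this proves (5.1). It also proves the formula for $u_i^k$, whose weights sum to $c_i$.

By (3.3), every difference $g_{i-1}^k-g_i^k$ is $O(\omega_k)$. Since $g_m^k=\lambda^k$ and $Ax^k=g_0^k-g_m^k$, we get $R_k\le C\omega_k$. □

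**Theorem 5.2.** [Global convergence] *Under Assumptions A and B, for every $\beta>0$ and every starting point, the sequence $w^k=(x^k,\lambda^k)$ generated by Algorithm 1 is bounded in mean square and converges almost surely to a point of $\mathcal W^*$.*

*Proof.* The $A_i$ have full column rank, so (4.4) gives a constant $C_A$, independent of $w^*\in\mathcal W^*$, such that

$$\|w^k-w^*\|^2\le C_AV^{k-1}(w^*).\tag{5.3}$$

Since $\mathbb EV^k\le V^0$, the iterates are bounded in mean square.

In the normalized variables, $\mathbb E\|\lambda^k+U^k\|^2\le CV^0$. By (4.5) and the Cauchy–Schwarz inequality,

$$\frac\nu N\sum_{k=n}^{n+N-1}\mathbb E\Delta_k^2\le\frac{CV^0}N+2\sum_{k>n}\mathbb E\|s_1^k\|^2.$$

Let $N\to\infty$ and then $n\to\infty$. By (4.3), the Cesàro means of $\mathbb E\Delta_k^2$ tend to zero, and hence so do those of $\mathbb E\omega_k^2$. Fatou's lemma gives $\liminf_k\omega_k=0$ almost surely.

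Choose finitely many saddle points whose affine hull contains $\mathcal W^*$. By the supermartingale convergence theorem, $V^k(w)$ converges almost surely at each of them. As a function of $w$, $V^k(w)$ is an affine function plus a quadratic form that does not depend on $k$. Hence, almost surely, $V^k(w)$ converges for all $w\in\mathcal W^*$ simultaneously.

Fix an outcome with both properties. By (5.3), the sequence $w^k$ is bounded. Take a subsequence along which $\omega_k\to0$ and $w^k\to\bar w$. By (5.2), (3.2) and the closedness of the graph of $\mathcal K$, we have $\bar w\in\mathcal W^*$. By (5.1),

$$s_i^{k-a}=\sum_{j\ge i}A_jx_j^k+O(\omega_k)\qquad(0\le a<\kappa).\tag{5.4}$$

Thus $V^k(\bar w)\to0$ along the subsequence, and therefore along the whole sequence. Finally, (5.3) gives $w^k\to\bar w$. □

## 6 Worst-case iteration complexity in an ergodic sense

The ergodic estimate does not need Assumption B.

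**Theorem 6.1.** *Let Assumption A hold, let $w^*\in\mathcal W^*$, and put $\bar x^t=\frac1t\sum_{k=1}^tx^k$. With $V^0$ given by (4.1),*

$$\big(\mathbb E\|A\bar x^t-b\|^2\big)^{1/2}\le\frac{2\sqrt{V^0}}t,\qquad\mathbb E\big|\theta(\bar x^t)-\theta(x^*)\big|\le\frac{\beta V^0+4\|\lambda^*\|\sqrt{V^0}}{2t}.\tag{6.1}$$

*Proof.* Step 3 gives $A\bar x^t-b=(\lambda^0-\lambda^t)/(\beta t)$. Since $\mathbb E\|\lambda^k-\lambda^*\|^2\le\beta^2V^0$ for all $k\ge0$, the first bound follows.

By convexity and the first assertion of (3.5), written in the original variables,

$$0\le\theta(\bar x^t)-\theta(x^*)-\langle\lambda^*,A\bar x^t-b\rangle\le\frac\beta t\sum_{k=1}^t\gamma^k.$$

By (4.3), the right-hand side has expectation at most $\beta V^0/(2t)$. Combining this with the first bound proves the second. □

**Remark 6.2.** If all $c_i=1$, then $\beta V^0$ is the squared distance that appears in the ergodic bound [12, (6.19)] for backward substitution. For lags in $\{1,2\}$ with $\mathbb P(\xi_i=2)=q$, it is larger by a factor of at most $1+q$.

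## 7 Worst-case iteration complexity in a nonergodic sense

The proof of Theorem 5.2 used only the boundedness of $\lambda^k+U^k$. We now show that, up to summable terms, the displacement of this vector over $N$ iterations is controlled by $\omega$, with a constant independent of $N$. Comparing this with (4.5) for large $N$ proves that the residuals are summable. Sections 7.1 and 7.2 use the normalized variables.

### 7.1 Two lemmas

The first lemma constructs a point at which to apply (3.5). It combines the iterates seen by block 1, where later blocks are older, with a tuple in which earlier blocks are older. The two mean delays cancel, and the martingale part remains. Put $\tau_1=0$ and $\tau_j=c_2+\dots+c_j$.

**Lemma 7.1.** *For $n>L$ there are $\mathcal F_n$-measurable vectors $z_1^n,\dots,z_m^n$ and $B^n$ with the following properties. Each $z_j^n$ is a convex combination of the vectors $y_j^{n-a}$, $0\le a\le2m\kappa$. The sums $Z_i^n=\sum_{j\ge i}z_j^n$ satisfy*

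$$Z_1^n=O(\omega_n),\qquad Z_i^n=u_i^n/c_i+O(\omega_n)\quad(i\ge2),\qquad B^n=O(\omega_n),\tag{7.1}$$

$$Z_1^n=-(\lambda^n-\lambda^{n-1})+\tfrac23(M^n-M^{n-1})-(B^n-B^{n-1})\qquad(n>L+1).\tag{7.2}$$

*Proof.* For each $j$, let $\chi_j$ be a random variable with values in $\{0,\dots,2m\kappa\}$ and mean $2(\tau_m-\tau_j)$. Only its law is used. Define

$$z_j^n=\tfrac23\,y_j^{n-d_{1j}^n}+\tfrac13\sum_{a\ge0}\mathbb P(\chi_j=a)\,y_j^{n-a},\qquad\tilde U^n=\sum_{j=1}^mT_{\chi_j}y_j^n,\qquad B^n=\tfrac23U^n+\tfrac13\tilde U^n.$$

By the definitions of $s_1^n$ and $M^n$,

$$\sum_jy_j^{n-d_{1j}^n}=s_1^n=(M^n-M^{n-1})-(\lambda^n-\lambda^{n-1})-(U^n-U^{n-1}).$$

By (2.3) and Step 3,

$$\sum_j\sum_a\mathbb P(\chi_j=a)\,y_j^{n-a}=-(\lambda^n-\lambda^{n-1})-(\tilde U^n-\tilde U^{n-1}).$$

These two identities give (7.2).

By (5.1), $z_j^n=s_j^n-s_{j+1}^n+O(\omega_n)$, so $Z_i^n=s_i^n+O(\omega_n)$. With Lemma 5.1, this proves the first two assertions of (7.1). Summation by parts gives

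$$\tilde U^n=2\sum_{j=1}^m(\tau_m-\tau_j)(s_j^n-s_{j+1}^n)+O(\omega_n)=2\tau_ms_1^n-2\sum_{j=2}^mc_js_j^n+O(\omega_n)=-2U^n+O(\omega_n).$$

Hence $B^n=O(\omega_n)$. □

Fix $N\ge1$. For $n>L$ and any sequence $v$, write $\delta v=v^{n+N}-v^n$, and put

$$X_n^2=\|\delta\lambda\|^2+\sum_{i=2}^m\|\delta u_i\|^2,\qquad\Lambda_n=\sum_{k=n+1}^{n+N}s_1^k,\qquad\bar\omega_n=\omega_n+\omega_{n+N}.$$

Then

$$\delta M=\delta\lambda+\delta U+\Lambda_n.\tag{7.3}$$

The constants denoted by $C$ do not depend on $N$.

**Lemma 7.2.** *For $n>L$, we have $\langle\delta\lambda,\delta U\rangle\ge-C\bar\omega_n(X_n+\bar\omega_n)$.*

*Proof.* By (3.5), $\sum_j\tau_j\langle\delta g_j,\delta y_j\rangle\ge0$. Lemma 5.1 gives

$$\delta g_j=\delta\lambda+O(\bar\omega_n),\qquad\|\delta y_j\|\le C(X_n+\bar\omega_n).$$

It also gives

$$\sum_j\tau_jy_j^n=\sum_{j\ge2}c_js_j^n+O(\omega_n)=U^n+O(\omega_n),$$

so $\sum_j\tau_j\,\delta y_j=\delta U+O(\bar\omega_n)$. Substituting these three estimates proves the lemma. □

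### 7.2 Summability of the residuals

**Theorem 7.3.** *Let Assumptions A and B hold. There is a constant $C$, depending only on $m$ and the laws of the lags, such that for every $w^*\in\mathcal W^*$,*

$$\sum_{k\ge1}\mathbb E\big(\varepsilon_k^2+R_k^2\big)\le CV^0.\tag{7.4}$$

*Consequently $\mathbb ER_k^2\to0$ and $\min_{1\le k\le t}\mathbb ER_k^2\le CV^0/t$. For any $\epsilon>0$, the expected number of iterations with $R_k^2>\epsilon$ is at most $CV^0/\epsilon$.*

*Proof.* Let $C_N$ denote constants that may depend on $N$ as well as on $m$ and the laws of the lags. For random sequences indexed by $n>L$, write $P_n\preceq Q_n$ if

$$\sum_{n=L+1}^t\mathbb EP_n\le\sum_{n=L+1}^t\mathbb EQ_n+C_NV^0\qquad\text{for all }t.$$

Write $P_n\simeq Q_n$ if this holds in both directions. We use two rules.

- If $\mathbb E|P_n|\le C_NV^0$ for all $n$, then $P_{n+a}\simeq P_n$ for $0\le a\le N$, because the two sums differ by at most $2N$ terms. By (4.4), this applies to every inner product below.
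- By (4.3), $\|\Lambda_n\|^2\simeq0$. Likewise $\gamma^{n+a}\simeq0$ and $\|s_1^{n+a}\|^2\simeq0$ for $-L\le a\le N$.

The proof has five steps.

(1). By the second assertion of (3.5) and Lemma 7.1,

$$P_n:=\sum_{k=n+1}^{n+N}\sum_{i=1}^m\langle g_i^k,z_i^n\rangle\le\sum_{k=n+1}^{n+N}\gamma^k+N\sum_{a=0}^{2m\kappa}\gamma^{n-a}\preceq0.\tag{7.5}$$

Summing by parts in $i$ and using (3.3), we also have

$$P_n=\sum_{a=0}^{N-1}\langle\lambda^{n+a},Z_1^n\rangle-\langle\Lambda_n,Z_1^n\rangle-\sum_{i=2}^m\Big\langle\sum_{k=n+1}^{n+N}(s_i^k-\hat s_i^k),\,Z_i^n\Big\rangle.\tag{7.6}$$

(2). In the first sum of (7.6), shift the index $n$ of the $a$-th term by $N-a$. By (7.2),

$$\sum_{a=0}^{N-1}\langle\lambda^{n+a},Z_1^n\rangle\simeq\Big\langle\lambda^{n+N},\sum_{k=n+1}^{n+N}Z_1^k\Big\rangle=\big\langle\lambda^{n+N},\,-\delta\lambda+\tfrac23\delta M-\delta B\big\rangle.$$

Since $\|\lambda^{n+N}\|^2\simeq\|\lambda^n\|^2$, we have $\langle\lambda^{n+N},\delta\lambda\rangle\simeq\frac12\|\delta\lambda\|^2$. Since $M$ is a martingale, $\mathbb E\langle\lambda^{n+N},\delta M\rangle=\mathbb E\langle\delta\lambda,\delta M\rangle$. Since $\langle\lambda^{n+N},B^{n+N}\rangle\simeq\langle\lambda^n,B^n\rangle$, we have $-\langle\lambda^{n+N},\delta B\rangle\simeq\langle\delta\lambda,B^n\rangle$. With (7.3), these relations give

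$$\sum_{a=0}^{N-1}\langle\lambda^{n+a},Z_1^n\rangle\simeq\tfrac16\|\delta\lambda\|^2+\tfrac23\langle\delta\lambda,\delta U+\Lambda_n\rangle+\langle\delta\lambda,B^n\rangle.\tag{7.7}$$

(3). In the last sum of (7.6), use (4.6). The terms $\eta_i^k$ with $k>n$ contribute zero in expectation, because $Z_i^n$ is $\mathcal F_n$-measurable. Since $\|u_i^{n+N}\|^2\simeq\|u_i^n\|^2$,

$$-\Big\langle\sum_{k=n+1}^{n+N}(s_i^k-\hat s_i^k),\,Z_i^n\Big\rangle\simeq-\langle\delta u_i,Z_i^n\rangle\simeq\frac{\|\delta u_i\|^2}{2c_i}-\Big\langle\delta u_i,\,Z_i^n-\frac{u_i^n}{c_i}\Big\rangle.\tag{7.8}$$

(4). Combine (7.5)–(7.8) with (7.1) and Lemma 7.2. We obtain

$$\min\Big\{\frac16,\frac1{2\kappa}\Big\}X_n^2\preceq C\big(\bar\omega_n+\|\Lambda_n\|\big)\big(X_n+\bar\omega_n\big).$$

By Young's inequality, the part of the right-hand side that contains $X_n$ can be absorbed on the left. Hence

$$X_n^2\preceq C\big(\bar\omega_n^2+\|\Lambda_n\|^2\big)\preceq C\omega_n^2\preceq C\Delta_n^2.\tag{7.9}$$

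The last relation uses the definition of $\omega_n$, the bound (4.3), and the fact that $\mathbb E\Delta_k^2\le CV^0$ for $k\le L$.

(5). By (4.5), (7.3) and (7.9),

$$\nu N\Delta_n^2\preceq\|\delta M\|^2\le C\big(X_n^2+\|\Lambda_n\|^2\big)\preceq C_1\Delta_n^2,$$

where $C_1$ does not depend on $N$. Choose $N=\lceil(C_1+1)/\nu\rceil$. Then $\Delta_n^2\preceq0$, which means that $\sum_{n>L}\mathbb E\Delta_n^2\le C_NV^0$. This $N$ depends only on $m$ and the laws of the lags.

Together with (4.3) and (5.2), this bounds the terms of (7.4) with $k>L$. The first $L$ terms are bounded by (4.4). □

**Remark 7.4.** The theorem bounds the best and the average squared residual, as [12, (7.1)] does. It gives no rate for the last iterate. Its order $t^{-1/2}$ for the residual is the worst-case order of the classical two-block ADMM [5].

### 7.3 Local linear convergence

We now assume that there are $\mu,\sigma>0$ such that

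$$\operatorname{dist}(w,\mathcal W^*)\le\mu\operatorname{dist}\big(0,\mathcal K(w)\big)\qquad\text{whenever }\operatorname{dist}\big(0,\mathcal K(w)\big)\le\sigma.\tag{7.10}$$

By Robinson's theorem [16], this holds if the graph of $\mathcal K$ is a finite union of polyhedra. That is the case when the $\theta_i$ are piecewise linear-quadratic and the $\mathcal X_i$ are polyhedral.

**Theorem 7.5.** [Local linear convergence] *Under Assumptions A and B and (7.10), there is a deterministic $\varrho<1$ such that, almost surely, $\limsup_k\|w^k-w^\infty\|^{1/k}\le\varrho$, where $w^\infty=\lim_kw^k$.*

*Proof.* Constants denoted by $C'$ may depend on the problem and on $\beta$. Let $D_k=\inf_{w\in\mathcal W^*}V^k(w)$. This is a supermartingale by (4.2).

The proof of Theorem 7.3 uses the initial multiplier and the initially stored sums only through $V^0$. It therefore applies conditionally on $\mathcal F_k$, for every saddle point, and gives

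$$\sum_{n>k+L}\mathbb E[\omega_n^2\mid\mathcal F_k]\le CD_k.\tag{7.11}$$

By (3.2), (5.2), (5.4) and (7.10), there is $\sigma'>0$ such that $D_n\le C'\omega_n^2$ whenever $\omega_n\le\sigma'$.

Fix $k_0>L$. Let $G_n$ be the event that $\omega_j\le\sigma'$ for all $k_0\le j\le n$, and put $\varphi_n=\mathbb E[D_n1_{G_n}]$. The sequence $\varphi_n$ is nonincreasing. By (7.11), for $k\ge k_0$ and $J\ge1$,

$$J\varphi_{k+L+J}\le\sum_{n>k+L}\varphi_n\le C'\varphi_k.$$

Take $J=\lceil2C'\rceil$, and choose $\varrho<1$ with $\varrho^{2(L+J)}>1/2$. Neither depends on $k_0$. Then $\sum_n\varrho^{-2n}\varphi_n<\infty$, so $\varrho^{-2n}D_n1_{G_n}\to0$ almost surely.

By (7.4), $\omega_n\to0$ almost surely. So, almost surely, there is a $k_0$ for which all the events $G_n$ occur, and hence $\varrho^{-2n}D_n\to0$. Finally, (4.4) and (5.3) give $\|w^{n+2}-w^{n+1}\|^2\le C'D_n$. Summing a geometric series completes the proof. □

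## 8 Necessary conditions on the delays

We return to the general scheme (1.2)–(1.3) and ask whether shorter delays could work.

**Definition 8.1.** A delay rule, chosen independently of the problem, is *stationary* if there are finitely supported probability distributions $p_{ij}$ ($i<j$) on the positive integers with the following property. For $1\le a<k$, the event $\{d_{ij}^k=a\}$ has probability $p_{ij}(a)$ and is independent of the delays of iterations $1,\dots,k-a$. The mean of $p_{ij}$ is denoted by $\bar d_{ij}$. The means are *additive* if $\bar d_{ir}=\bar d_{ij}+\bar d_{jr}$ for all $i<j<r$.

Constant delays are stationary. So are bounded delays drawn afresh at every iteration from a fixed law. The relay rule under Assumption A is also stationary, because the event $\{d_{ij}^k=a\}$ depends only on lags drawn after iteration $k-a$. Its law $p_{ij}$ is that of a sum of independent copies of $\xi_{i+1},\dots,\xi_j$, so its means $\bar d_{ij}=\tau_j-\tau_i$ are additive.

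**Theorem 8.2.** *Suppose that a stationary delay rule has means that are not additive. Then for every $\beta>0$ there are an instance of (1.1) with $\theta=0$, $b=0$ and $l=3$, and a starting point, for which the sequence $\mathbb Ex^k$ is unbounded.*

*Proof.* Take scalar blocks. Label as 1, 2, 3 three blocks that violate additivity, and give them $\mathcal X_i=\Re$. Give every other block $\mathcal X_i=\{0\}$, so that it plays no role. Let $A$ be the matrix formed by the three remaining columns. It will be nonsingular, and we put $Q=A^TA$. Rescale $\lambda$ so that $\beta=1$, and take $x^0=0$.

With $d_{ij}^k=0$ for $j\le i$, the optimality conditions of the subproblems are

$$\sum_{j=1}^3Q_{ij}\Big(\sum_{n=1}^{k-1}x_j^n+x_j^{k-d_{ij}^k}\Big)=A_i^T\lambda^0.$$

For $j>i$, stationarity gives $\mathbb Ex_j^{k-d_{ij}^k}=\sum_ap_{ij}(a)\,\mathbb Ex_j^{k-a}$. Let $P_{ij}(\zeta)=\sum_ap_{ij}(a)\zeta^a$ for $j>i$, and $P_{ij}=1$ otherwise.

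Suppose that $\mathbb Ex^k$ is bounded for every $\lambda^0$. Then the series $\Phi(\zeta)=\sum_{k\ge1}\zeta^k\,\mathbb Ex^k$ converges for $|\zeta|<1$ and satisfies

$$H(\zeta)\Phi(\zeta)=\zeta A^T\lambda^0,\qquad H_{ij}(\zeta)=Q_{ij}\big(\zeta+(1-\zeta)P_{ij}(\zeta)\big).$$

Since $\lambda^0$ is arbitrary, $H(\zeta)$ is nonsingular for $0<|\zeta|<1$. We now choose $Q$ so that this fails.

Let $D$ be the strictly upper triangular matrix of the means, and put $h=\bar d_{12}+\bar d_{23}-\bar d_{13}\ne0$. Let $S$ have columns $e_1$, $e_2-e_1$ and $e_3-e_2$. Then $\det S=1$ and $S^T\mathbf 1=e_1$. The lower right $2\times2$ block of $S^TDS$ is $-K$, where $K$ is given below. Define also $F$ by

$$K=\begin{pmatrix}\bar d_{12}&-h\\0&\bar d_{23}\end{pmatrix},\qquad F^{-1}=\begin{pmatrix}1/\bar d_{12}&\alpha\\ \alpha&1/\bar d_{23}\end{pmatrix}.$$

Here $\alpha\neq0$ is small and has the sign of $h$, so that $F$ is positive definite. Define the positive definite matrix $E$ by $S^TES=\operatorname{diag}(1,F)$. For $\epsilon>0$, take

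$$Q=\mathbf 1\mathbf 1^T+\epsilon^2E,\qquad A=Q^{1/2}.$$

As $\epsilon\to0$, uniformly for $z$ in compact subsets of $\mathbb C$,

$$H(1-\epsilon z)=\mathbf 1\mathbf 1^T+\epsilon^2(E-z^2D)+o(\epsilon^2).$$

Multiplying by $S^T$ and $S$, we find that $\epsilon^{-4}\det H(1-\epsilon z)$ converges locally uniformly to

$$\det(F+z^2K)=\det F\cdot\big(1+(2-\alpha h)z^2+(1-\alpha^2\bar d_{12}\bar d_{23})z^4\big).$$

As a quadratic in $z^2$, the last factor has discriminant $-4\alpha h+\alpha^2(h^2+4\bar d_{12}\bar d_{23})$. This is negative for small $\alpha$. The roots $z^2$ are then not real, so there is a root $z_0$ with $\operatorname{Re}z_0>0$.

By Hurwitz's theorem, $\det H(1-\epsilon z)$ has zeros $z_\epsilon\to z_0$. For small $\epsilon$ we have $0<|1-\epsilon z_\epsilon|<1$, which is a contradiction. □

Taking all delays equal to one recovers the divergence result of [4].

**Corollary 8.3.** *If a stationary rule keeps $\mathbb Ex^k$ bounded on all instances of (1.1), then $\bar d_{1m}\ge m-1$. Conversely, let $(\bar d_{ij})$ be additive with all $\bar d_{i,i+1}>1$. Then some stationary rule with these means makes the iterates bounded in mean square and almost surely convergent on all instances. In particular, the bound $m-1$ can be approached arbitrarily closely.*

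*Proof.* The first assertion follows from additivity and $\bar d_{i,i+1}\ge1$. For the second, note that every number larger than one is the mean of a bounded lag that takes both values 1 and 2 with positive probability. Apply Theorem 5.2. □

**Corollary 8.4.** *For $m\ge3$, no constant delays make the sequence $x^k$ converge for all instances of (1.1) and all starting points.*

*Proof.* By Theorem 8.2, we may assume that $d_{13}=d_{12}+d_{23}$. Take $l=1$, $A_i=1$, $\theta=0$ and $b=0$. Let $\mathcal X_1=\mathcal X_3=\Re$, and let all other $\mathcal X_i=\{0\}$. Start from $x_2^0=1$, with all other variables zero.

Then $\lambda^k=0$ and $x_3^k=x_2^{k-d_{12}}+x_3^{k-d_{13}}$ for $k\ge1$. So $x_3^k$ equals 1 for $1\le k\le d_{12}$, equals 0 for $d_{12}<k\le d_{13}$, and has period $d_{13}$. □

In this last example the iterates oscillate between optimal solutions. Example 4.2 shows that, for four blocks and the constant delays $d_{ij}=j-i$, even the constraint violation need not tend to zero.

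## 9 Conclusions

The direct extension of ADMM can be made convergent on the whole class (1.1) by changing only which past iterates its subproblems read. The relay rule makes the mean delays additive, which every stationary rule needs for stability in the mean. Randomness in the lags removes the oscillations that constant delays leave. The resulting method converges almost surely, has $O(1/t)$ ergodic and best-iterate estimates in expectation, and converges linearly under an error bound.

We have not determined the best constant in Theorem 7.3 or a rate for the last iterate, and we report no numerical experiments. We also do not know whether some deterministic time-varying delays, fixed in advance, give convergence on all problems.
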